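# What Is It Worth to Predict the Human Driver? Competitive Lane-Changing Control in Mixed Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A Connected Autonomous Vehicle (CAV) changing lanes beside a Human-Driven Vehicle (HDV) can merge ahead of the HDV or ahead of a second CAV in front of it. We ask how much could be saved by knowing the HDV's future trajectory. Our model is longitudinal, with a constant safe distance $L$, a cost consisting only of time and control energy, and the second CAV cruising at constant speed. The HDV's acceleration has a known upper bound, and its braking is unrestricted.

When the gap between the HDV and the second CAV is at least an explicit threshold, we construct a feedback controller that needs no behavioral model. Its ratio to the best cost in hindsight, in the worst case over drivers and initial states, is the smallest that a deterministic controller can achieve. For drivers who never accelerate, this ratio is $1.1353\ldots$ over starts where the lane-changing CAV is at least as fast as the HDV, and $1.3201\ldots$ over starts where it is slower. Randomization does not improve the first constant. For these drivers and a side-by-side start with all speeds equal, the threshold is $2L$, and below it the optimal deterministic ratio jumps to between $3/2$ and $2$.

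## 1. Introduction

Connected Autonomous Vehicles (CAVs) can plan lane changes that minimize a combination of maneuver time and energy (Chen et al., 2022). In mixed traffic, the best plan depends on the future motion of Human-Driven Vehicles (HDVs). Much work therefore goes into predicting that motion, often through games between the vehicles (Fisac et al., 2019).

Li et al. (2023, 2024) study a CAV $C$ entering a lane in which an HDV $H$ follows CAV 1. To merge ahead of $H$, CAV $C$ predicts the driver by an iterated best response process. Alternatively, it merges ahead of CAV 1 and needs no prediction, but pays a cost that grows with the distance to CAV 1. A threshold on this distance selects between the two policies.

The second policy shows that independence from driver models can be bought. In this paper, we ask for its lowest price: *how close can a controller that only observes the driver come to one that knows the driver's whole future?* We measure this by the competitive ratio.

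Nakamura et al. (2024) use comparison with the best plan in hindsight to detect prediction failures. Wang et al. (2025) and Wang et al. (2026) bound the loss that imperfect knowledge of the driver causes for particular planners. The closest theory is that of Goel and Hassibi (2021), who obtain the optimal competitive ratio for linear-quadratic control over a fixed or infinite horizon. It does not cover a free terminal time with a terminal set moved by an adversary.

Competitive ratios have also been studied for accelerating searchers with a stationary target (Czyzowicz et al., 2017) and for time plus energy in scheduling (Albers and Fujiwara, 2007). From the latter we take the idea of spending energy in proportion to time. The uncertainty about when a driver will yield resembles ski rental, where randomization lowers the optimal ratio from $2$ to $e/(e-1)$ (Karlin et al., 1988, 1994). To our knowledge, no optimal competitive ratio has been determined for a lane change.

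We use a constant safe distance $L$, no terminal speed penalty, a cruising CAV 1, and drivers with acceleration at most $w$ and unrestricted braking. In this model our contributions are as follows.

1. For every $w\ge0$ and every sufficiently wide initial gap, we give an explicit controller. Its ratio is at most $\rho_0(w)$ if $C$ starts at least as fast as $H$, and at most $\rho_1(w)$ otherwise (Theorem 1).
2. Each constant is the best deterministic guarantee over its set of initial states (Theorem 2).
3. For $w=0$, randomization does not improve $\rho_0(0)=1.1353\ldots$, in contrast with ski rental (Theorem 3).
4. For a side-by-side start with all speeds equal and a gap below $2L$, every deterministic controller has ratio at least $3/2$. Ratio $2$ is achievable there when $w=0$ (Theorem 4).

Section 2 formulates the problem. Sections 3 and 4 treat wide and narrow gaps, and Section 5 compares them. Section 6 gives numerical values and Section 7 concludes.

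## 2. Problem Formulation

### 2.1 Vehicle Dynamics and Cost

Each vehicle $i\in\{C,H,1\}$ obeys $\dot x_i=v_i$, $\dot v_i=u_i$. A maneuver ending at time $T$ costs $\int_0^T(\alpha_t+\frac{\alpha_u}{2}u_C^2)\,dt$, with $\alpha_t,\alpha_u>0$. We place no limits on the speed or acceleration of $C$. This corresponds to the unconstrained case with $\alpha_v=0$ in Li et al. (2024).

Divide the cost by $\alpha_t$, and choose the unit of length so that $\sqrt{2\alpha_t/\alpha_u}$ is the unit of acceleration. With $u=u_C$, the cost accumulated by time $t$ is
$$Q(t)=t+E(t),\qquad E(t)=\int_0^tu^2 .$$
Let $x(t)=x_C(t)-x_C(0)-v_C(0)t$, so that $\ddot x=u$ and $x(0)=\dot x(0)=0$. Multiplying times by $\mu$ and distances by $\mu^2$ preserves accelerations and multiplies all costs by $\mu$. We call this *scaling*.

### 2.2 Safety Constraints

In the same moving frame, put
$$g(t)=x_H(t)+L-x_C(0)-v_C(0)t,\qquad m(t)=x_1(t)-L-x_C(0)-v_C(0)t .$$
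CAV $C$ may merge at time $T$ if
$$g(T)\le x(T)\le m(T)\quad\text{or}\quad x(T)\ge m(T)+2L. \tag{1}$$
The first option is to merge ahead of $H$, and the second is to merge ahead of CAV 1. Write
$$\ell=g(0),\qquad \nu=v_H(0)-v_C(0),\qquad d=x_1(0)-x_H(0).$$

**Assumption 1.** CAV 1 travels at a constant speed $v_1\ge v_H(0)$. Moreover, $d\ge L$ and $\ell>0$.

**Assumption 2.** The speed $v_H$ is locally absolutely continuous, $u_H\le w$ for a known $w\ge0$, and $x_1-x_H\ge L$ at all times.

We call any $g$ satisfying Assumption 2 a *driver*. For every driver, both options in (1) imply $x(T)\ge g(T)$, and
$$g(t)\le\bar g(t):=\ell+\nu t+wt^2/2 .$$

### 2.3 The Value of Prediction

A *controller* $\pi$ chooses $u$ and the merging time causally. If two drivers agree on $[0,t]$, it behaves identically against them on $[0,t]$. Let $J_\pi(g)$ be its cost, which is infinite if it never merges. Let $J^*(g)$ be the infimal cost when $g$ is known in advance.

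The *ratio* of $\pi$ is $\sup_gJ_\pi(g)/J^*(g)$. For a given initial state, let $R$ be the infimum of this ratio over deterministic controllers.

A bound on the ratio applies to every realized HDV trajectory, including one produced by reacting to $C$. It says that $C$ plays an approximate best response to whatever the driver does. The benchmark holds that trajectory fixed, so it does not measure what $C$ might gain by influencing the driver.

## 3. CAV $C$ Has Room to Merge Ahead of the HDV

Set $\gamma=0$ if $\nu\le0$ and $\gamma=1$ if $\nu>0$. Let $n=2-\gamma$, and define
$$\kappa_g(t)=\frac{g(t)-wt^2/2}{t^\gamma},\qquad p_\kappa(t)=\frac{wt^2}{2}+\kappa t^\gamma .$$
The function $g(t)-wt^2/2$ is concave, with initial value $\ell>0$ and initial slope $\nu$. In both cases it follows that
$$\kappa_g\ \text{is continuous and nonincreasing on }(0,\infty). \tag{2}$$
Thus a driver can cross the reference curves $p_\kappa$ only from above.

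### 3.1 Optimal Trajectories in Hindsight

With $X_+=\max\{X,0\}$, define
$$V(T,X)=T+\frac{3X_+^2}{T^3},\qquad \hat J(g)=\inf_{T>0}V(T,g(T)).$$
Let $A_0=w+\sqrt{1+w^2}$, and write $\Delta=\Delta_\gamma$, where
$$\Delta_0=\frac{3}{2A_0(3+A_0^2)},\qquad \Delta_1=\sqrt{\frac{w^2}{4}+\frac13}-\frac w2 .$$

**Lemma 1.** The least cost of achieving $x(T)\ge X$ is $V(T,X)$, attained with $x(T)=X_+$. Hence $J^*(g)\ge\hat J(g)$. For $\kappa>0$,
$$\hat J(p_\kappa)=(2\kappa/\Delta)^{1/n}.$$
In particular, reaching a fixed point $X>0$ in free time costs $4\sqrt{X/3}$, and the optimal control starts at $u=1$.

*Proof:* See Appendix.

### 3.2 Controller Design

For $c\in(w,w+\Delta)$, write $\delta=c-w$ and $\rho=1+c^2$. Determine $c$ and $r$ by
$$
\begin{aligned}
\gamma=0:&\quad \frac1\delta=\frac1\Delta+\frac{4c^3}{3\rho^2},& r&=\frac{2c\delta}{\rho},\\
\gamma=1:&\quad \delta=\Delta-\frac{\Delta^2c^3}{3\rho^2},& r&=\frac{c\Delta}{\rho}.
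\end{aligned}\tag{3}
$$
Denote the resulting $\rho$ by $\rho_\gamma(w)$, and put
$$q=\frac\delta2-\frac{cr^2}{6},\qquad \lambda=1-\frac{2c^2r}{3\rho}.$$

**Lemma 2.** Equation (3) has exactly one solution $c\in(w,w+\Delta)$. It satisfies $0<r\le1/4$ and
$$q=\frac\Delta2\lambda^n>0,\qquad \frac{r\rho}{2c}=\frac{n\Delta}{2}\lambda^{n-1}. \tag{4}$$
If $\gamma=0$, then also $c\delta\sqrt{1+w^2}\le1/7$.

*Proof:* See Appendix.

The *ramp with horizon $S$* is the control
$$\bar u_S(t)=c\min\Big\{1,\frac{S-t}{rS}\Big\},\qquad 0\le t\le S .$$
Integrating, and using (4) and Lemma 1, we find that it satisfies
$$Q(t)\le\rho t,\qquad x(S)=\frac{wS^2}{2}+qS^2,\qquad Q(S)=\rho\lambda S=\rho\,\hat J(p_{qS^n}). \tag{5}$$

**Controller $\pi^\star$.** Apply $u=c$ until the first time $t_a>0$ at which
$$\kappa_g(t_a)=q\Big(\frac{t_a}{1-r}\Big)^n. \tag{6}$$
Then set $S=t_a/(1-r)$ and reduce $u$ linearly to zero at time $S$. Merge as soon as $x(t)=g(t)$.

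The only online computation is the test (6) on the HDV's current position.

### 3.3 Performance Analysis

Define the threshold
$$\theta=2L+\max_{0\le t\le\rho\hat J(\bar g)}\Big\{\frac{wt^2}{2}-(v_1-v_H(0))t\Big\}.$$
It does not depend on $d$, and it equals $2L$ when $w=0$. The condition $d\ge\theta$ says that
$$\bar g(t)\le m(t)\quad\text{for }0\le t\le\rho\hat J(\bar g). \tag{7}$$

The next lemma handles a driver who falls back after $C$ has begun to ease off. Here $\kappa_x$ is defined from $x$ as $\kappa_g$ is from $g$.

**Lemma 3.** Along the ramp with horizon $S$,
$$Q(t)\le\rho\,V\big(T,p_{\kappa_x(t)}(T)\big)\quad\text{whenever }(1-r)S\le T\le t\le S .$$

*Proof:* See Appendix.

**Theorem 1.** Under Assumptions 1–2, if $d\ge\theta$, then $\pi^\star$ merges ahead of $H$ against every driver, and
$$J_{\pi^\star}(g)\le\rho_\gamma(w)\,\hat J(g)\le\rho_\gamma(w)\,J^*(g).$$

*Proof:* The left side of (6) is continuous, nonincreasing, and bounded away from zero for small times. The right side increases from $0$ to $\infty$. Hence $t_a$ exists, and $\pi^\star$ follows the ramp with horizon $S$.

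Put $\kappa=qS^n=\kappa_g(t_a)$. By (2) and (5), $g(S)\le p_\kappa(S)=x(S)$. Since $x(0)<g(0)$, there is a first time $t_m\le S$ with $x(t_m)=g(t_m)$. We show that $Q(t_m)\le\rho V(T,g(T))$ for every $T>0$.

**Case 1: $T\ge t_m$.** Then $Q(t_m)\le\rho t_m\le\rho T\le\rho V(T,g(T))$.

**Case 2: $T\le t_a$.** By (2), $g(T)\ge p_\kappa(T)$. Hence
$$Q(t_m)\le Q(S)=\rho\hat J(p_\kappa)\le\rho V(T,g(T)).$$

**Case 3: $t_a<T<t_m$.** By (2), $\kappa_g(T)\ge\kappa_g(t_m)=\kappa_x(t_m)$. Thus $g(T)\ge p_{\kappa_x(t_m)}(T)$, and Lemma 3 applies.

Therefore $t_m\le Q(t_m)\le\rho\hat J(g)\le\rho\hat J(\bar g)$. By (7), $x(t_m)=g(t_m)\le m(t_m)$, so the merge satisfies (1). ∎

**Remark 1.** For $\nu\le0$, the proof needs only $v_H(t)\le v_H(0)+wt$ in place of $u_H\le w$. With $w=0$, it therefore covers the HDV model of Li et al. (2024) whenever the desired speed is at most $v_H(0)$, as in their simulations. That model minimizes a sum of energy, speed deviation, and a risk that decreases with $x_C-x_H$. If $v_H$ ever exceeded $v_H(0)$, replacing it by $\min\{v_H,v_H(0)\}$ would preserve feasibility, strictly lower the energy, and increase neither of the other terms.

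**Remark 2.** The guarantee persists if the benchmark may also steer CAV 1, provided it keeps $x_1-x_H\ge L$. Such a plan still needs $x(T)\ge g(T)$, so it costs at least $\hat J(g)$.

### 3.4 Optimality of the Controller

A driver may yield at any moment. This limits how fast a competitive controller can spend energy, and the following lemma converts that limit into a cost.

**Lemma 4.** If $E(t)\le c^2t$ on $[0,T]$ and $x(T)\ge p_\kappa(T)$, where $\kappa,T>0$, then $Q(T)\ge\rho\hat J(p_\kappa)$.

*Proof:* See Appendix.

**Theorem 2.** Under Assumptions 1–2, let $d\ge\theta$.

(i) If $\nu=0$, then $R=\rho_0(w)$.

(ii) If $\nu>0$, then $\rho_1(w)\hat J(p_\nu)/\hat J(\bar g)\le R\le\rho_1(w)$. For fixed $w$, the lower bound tends to $\rho_1(w)$ as $\ell/\nu^2\to0$.

*Proof:* Theorem 1 gives the upper bounds. Let $p=p_\ell=\bar g$ in (i), and $p=p_\nu\le\bar g$ in (ii). Suppose a controller has ratio $\rho'<\rho\hat J(p)/\hat J(\bar g)\le\rho$.

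Let the driver $g^\circ$ follow $\bar g$ until time $\rho\hat J(\bar g)$, and then brake hard enough to stay $L$ behind CAV 1. By (7), this driver is admissible and the plan attaining $\hat J(\bar g)$ is feasible against it. Hence the controller merges at a time $T$ with
$$Q(T)\le\rho'\hat J(\bar g)<\rho\hat J(p). \tag{8}$$
In particular $T<\rho\hat J(\bar g)$, so $x(T)\ge\bar g(T)\ge p(T)$.

Fix $t<T$ and $\eta>0$. Consider a driver who agrees with $g^\circ$ until $t$ and then brakes hard enough to be admissible and to have $g(t+\eta)\le0$. The function $m$ is positive, since $m(0)\ge\ell$ and $\dot m\ge\nu\ge0$. In hindsight, $C$ can therefore coast and merge at cost $t+\eta$.

By causality, the controller spends at least $Q(t)$ against this driver. Thus $Q(t)\le\rho'(t+\eta)$, and letting $\eta\to0$ gives
$$E(t)\le(\rho'-1)t. \tag{9}$$
Since $\rho'-1\le c^2$, Lemma 4 contradicts (8).

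For the limit in (ii), scaling shows that the minimizer $T$ of $V(T,p_\nu(T))$ has $p_\nu(T)=b\nu^2$, where $b>0$ depends only on $w$. Evaluating at this $T$ gives $\hat J(\bar g)\le(1+\ell/(b\nu^2))^2\hat J(p_\nu)$. ∎

### 3.5 Randomized Controllers

A randomized controller is a deterministic one drawn at random, independently of the driver. Its ratio is $\sup_g\mathbb E[J_\pi(g)]/J^*(g)$.

For $w=\nu=0$, let $g_\infty\equiv\ell$ be the constant-speed driver. Given $\eta>0$, let $g_\tau$ keep its speed until time $\tau$ and then brake so that $g_\tau(\tau+\eta)\le0$.

**Theorem 3.** Under Assumptions 1–2, let $w=\nu=0$ and $d\ge2L$. On the drivers $g_\tau$, $0\le\tau\le\infty$, every randomized controller has ratio at least
$$\frac{\rho_0(0)}{1+2\eta/\hat J(g_\infty)}.$$
Consequently, the optimal randomized ratio over all drivers is $\rho_0(0)$.

*Proof:* We average over a random driver, following Yao (1977). Here (3) and (4) give
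$$r=\frac{2c^2}{1+c^2},\qquad \lambda=1-\frac{r^2}{3},\qquad c=\frac{3-r^2}{8}. \tag{10}$$
Thus $c>1/3$ and $r>1/5$. Scale so that $\ell=q$, which makes $J^*(g_\infty)=\hat J(g_\infty)=\lambda$.

Let $\tau$ have density $1$ on $[0,1-r]$, and let $\tau=\infty$ with probability $r$. Then $P(t):=\Pr(\tau>t)=\max\{1-t,r\}$.

Fix a deterministic controller, and let $(u,T)$ be its run against $g_\infty$. We may assume $T<\infty$, so that $\int_0^T(T-t)u\,dt\ge\ell$. By causality and the Cauchy–Schwarz inequality, its cost averaged over $\tau$ is at least
$$\int_0^TP\,(1+u^2)\,dt\ \ge\ f(T):=\int_0^TP\,dt+\frac{\ell^2}{B(T)},\qquad B(T)=\int_0^T\frac{(T-t)^2}{P(t)}dt .$$

We claim that $f$ is minimized at $T=1$. Integration gives $B(1)=\frac12-\frac{r^2}6=\ell/c$ and $B'(1)=2-r$. By (10), $f'(1)=r-c^2(2-r)=0$. Also, $B(T)/T^3=\int_0^1(1-z)^2/P(Tz)\,dz$ is nondecreasing. Hence $3B\le TB'$, and $B(T)\le T^3B(1)$ for $T\le1$.

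For $T\le1-r$, it follows that
$$f'(T)=1-T-\frac{\ell^2B'}{B^2}\le1-T-\frac{3c^2B(1)}{T^4}<0,$$
because $3c^2B(1)>\frac{47}{288}>\frac{256}{3125}\ge T^4(1-T)$.

For $T\ge1-r$, use $1\le1/P<5$ to obtain
$$6B'-TB''=2\int_0^T\frac{6s-T}{P(T-s)}\,ds\ge2\Big(\frac{25}{12}-\frac5{12}\Big)T^2>0 .$$
Together with $3B\le TB'$, this gives $BB''\le2(B')^2$. So $f$ is convex on $[1-r,\infty)$, where $P$ is constant. This proves the claim.

The ramp with horizon $1$ is $c(1-t)/P(t)$. Therefore (5) gives
$$f(1)=\int_0^1P\,(1+\bar u_1^2)\,dt=\rho M,\qquad M=\frac{(1-r)^2}{2}+r\lambda\ge\frac\lambda2 .$$
On the other hand, $J^*(g_\tau)\le\tau+\eta$ for finite $\tau$, so the average of $J^*(g_\tau)$ is at most $M+\eta$. Any randomized ratio $\rho'$ thus satisfies $\rho'(M+\eta)\ge\rho M$, which gives the stated bound. The last assertion follows from Theorem 1 on letting $\eta\to0$. ∎

A fixed, physically feasible braking action has a fixed $\eta$, whereas $\hat J(g_\infty)\to\infty$ as $\alpha_t/\alpha_u\to0$. So even with bounded braking, no constant below $\rho_0(0)$ works for all weights.

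## 4. CAV $C$ May Have to Merge Ahead of CAV 1

In this section, $C$ and $H$ start side by side, all three initial speeds are equal, and $L\le d<2L$. Then $\ell=L$ and $m=d-L$ is constant. Unless the driver falls back, $C$ must reach $x=d+L$. On the way it crosses the interval $(m,d+L)$, where no merge is allowed.

Scale so that $d+L=1/3$. Then $0\le m<1/9$, and merging ahead of CAV 1 costs $4/3$. By the Cauchy–Schwarz inequality, the farthest forward position reachable from a state $(y,v)$ at additional cost at most $b\ge0$ is $y+h_b(v)$, where
$$h_b(v)=\max_{0\le s\le b}\Big\{vs+\sqrt{s^3(b-s)/3}\Big\}.$$
The farthest backward position is $y-h_b(-v)$. The function $h_b(v)$ is continuous in $(b,v)$ and convex in $v$.

**Lemma 5.** Suppose $C$ reaches $(x,\dot x)=(y,v)$ at a time $t\le4/3$, where either $y<1/3$, or $y=1/3$ and $v\ge0$. The following cannot both hold, even if continuations of zero duration are allowed:

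(a) some continuation of cost at most $2/3$ reaches $x\le m$;

(b) some continuation of cost at most $2/3-E(t)$ reaches $x\ge1/3$.

*Proof:* See Appendix.

**Theorem 4.** Under Assumptions 1–2, let $x_C(0)=x_H(0)$, $v_C(0)=v_H(0)=v_1$, and $L\le d<2L$. Then $R\ge3/2$ for every $w\ge0$. If $w=0$, then $R\le2$.

*Proof:* Suppose a controller has ratio $\rho'<3/2$. The constant-speed driver has $J^*=4/3$, and the controller must merge ahead of CAV 1 against it, at cost below $2$. On this run, let $T'$ be the first time that $x=1/3$, and put $\bar t=\min\{T',4/3\}$.

Let $I_a$ and $I_b$ be the sets of times in $[0,\bar t]$ at which (a) and (b) hold. Both are closed, by the continuity of $h_b(v)$. Clearly $0\in I_a$.

For $0<t<\bar t$, let the driver start braking at $t$ so that $g(t+\eta)\le0$. Then $J^*\le t+\eta$. For small $\eta$, the controller's remaining cost is at most
$$\rho'(t+\eta)-t-E(t)\le t/2-E(t)\le2/3-E(t).$$
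Its continuation ends with $x\le m$ or $x\ge1/3$. Hence $t\in I_a\cup I_b$ and $E(t)\le2/3$.

Next, $\bar t\in I_b$. If $\bar t=T'$, use the continuation of zero duration. Otherwise, the rest of the original run costs less than $2-4/3-E(\bar t)$. Thus $I_a$ and $I_b$ are nonempty closed sets covering an interval. They must intersect, contradicting Lemma 5.

For the upper bound, let $w=0$, so that $g$ is nonincreasing and a legal merging point stays legal. We use the break-even rule of ski rental. Let $X(t)$ be the nearest legal merging point to the origin. It equals $d+L$ if $g(t)>m$ and $g(t)_+$ otherwise, so it is nonincreasing and right-continuous.

Coast until the first time $t_b$ with $t_b\ge4\sqrt{X(t_b)/3}$, and then move optimally to $X(t_b)$. The total cost is at most $2t_b$. A plan ending at $T\ge t_b$ costs at least $t_b$. A plan ending at $T<t_b$ costs at least $4\sqrt{X(T)/3}\ge4\sqrt{X(t)/3}>t$ for every $t\in[T,t_b)$. Hence $J^*\ge t_b$. ∎

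## 5. A Threshold for the Value of Prediction

For $w=0$ and a side-by-side start with all speeds equal, Theorems 2 and 4 give
$$R=1+c^2=1.1353\ldots\ \text{ if }d\ge2L,\qquad \tfrac32\le R\le2\ \text{ if }L\le d<2L.$$
By (10), $c=0.36789\ldots$ solves $(3-8c)(1+c^2)^2=4c^4$.

The value of prediction is therefore discontinuous at $d=2L$. The rule of Li et al. (2024) relies on a driver model at large distances and avoids one at small distances. In the present setting, prediction is worth more at small distances. This comparison assumes that CAV 1 cruises: Theorem 4 does not cover a CAV 1 that accelerates to open the gap.

For $d\ge2L$, two natural alternatives do worse than $\pi^\star$. The optimal plan for a constant-speed prediction starts at $u=1$. By the argument for (9), its ratio is at least $2$, even if it merges at the first opportunity. Always merging ahead of the cruising CAV 1 has ratio at least $\sqrt{(d+L)/L}$, already against the constant-speed driver.

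## 6. Numerical Results

Table 1 lists rounded solutions of (3), with $w$ and $c$ in units of $\sqrt{2\alpha_t/\alpha_u}$.

**Table 1.** Controller parameters and optimal worst-case ratios for $d\ge\theta$.

| $w$ | $c$ ($\nu\le0$) | $r$ ($\nu\le0$) | $\rho_0(w)$ | $c$ ($\nu>0$) | $r$ ($\nu>0$) | $\rho_1(w)$ |
|---|---|---|---|---|---|---|
| 0 | 0.368 | 0.238 | 1.135 | 0.566 | 0.247 | 1.320 |
| 0.25 | 0.496 | 0.196 | 1.246 | 0.704 | 0.219 | 1.496 |
| 0.5 | 0.660 | 0.147 | 1.436 | 0.869 | 0.188 | 1.755 |
| 1 | 1.069 | 0.069 | 2.142 | 1.257 | 0.129 | 2.580 |

As an example, take the weights $\alpha_t=0.55$ and $\alpha_u=0.2$ of Li et al. (2024). Let all vehicles start at $24$ m/s, with $C$ beside $H$, $L=15.9$ m, $d\ge2L$ and $w=0$.

Against a constant-speed driver, the best plan in hindsight starts at $2.35$ m/s², lasts $4.51$ s, and costs $3.31$ in the original units. The controller $\pi^\star$ holds $0.86$ m/s² for $4.67$ s and merges after $6.13$ s at $28.7$ m/s. It costs about $13.5\%$ more and stays within the speed and acceleration limits used in that paper.

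## 7. Conclusions and Future Work

For a longitudinal lane change with a time and energy cost and a sufficiently wide gap, we have determined the worst-case value of predicting an acceleration-bounded driver. Constant acceleration followed by one linear ramp attains the optimal deterministic guarantee. For drivers who never accelerate and an equal-speed start, randomization cannot improve it.

We have not determined the exact ratio below the threshold, at each individual nonzero speed difference, or under a fixed braking limit with fixed weights. Terminal speed penalties, speed-dependent safe distances and lateral motion also remain to be treated.

## Appendix. Proofs of Lemmas 1–5

**Proof of Lemma 1:** Since $x(T)=\int_0^T(T-t)u\,dt$, the Cauchy–Schwarz inequality gives $x(T)^2\le T^3E(T)/3$. Equality holds for $u=A(1-t/T)$, which has $x(T)=AT^2/3$. This proves the first assertion.

For $p_\kappa$, change variables to $A=3p_\kappa(T)/T^2=3w/2+3\kappa T^{-n}$, which ranges over $(3w/2,\infty)$. Then $V=T(1+A^2/3)$, and
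$$\frac{2\kappa}{V^n}=\frac{2A/3-w}{(1+A^2/3)^n}. \tag{11}$$
For $n=2$, the derivative in $A$ has the sign of $1+2wA-A^2$. The maximum is thus at $A_0$ and equals $\Delta_0$. For $n=1$, the maximum is the $\Delta>0$ for which $\Delta(1+A^2/3)-2A/3+w$ has a double root. This means $\Delta(\Delta+w)=1/3$, so $\Delta=\Delta_1$. A fixed point is the case $w=\gamma=0$, where $A_0=1$ and $\Delta_0=3/8$. ∎

**Proof of Lemma 2:** Let $\varphi(c)=c^3/(1+c^2)^2$. Then $0\le\varphi<1$ and $|\varphi'|=|3c^2-c^4|/(1+c^2)^3\le4/9$.

Since $\Delta_0\le3/8$, the function $1/\delta-1/\Delta_0-4\varphi/3$ is strictly decreasing for $\delta\in(0,\Delta_0]$. Since $\Delta_1\le1/\sqrt3$, the function $\delta-\Delta_1+\Delta_1^2\varphi/3$ is strictly increasing for $\delta\in[0,\Delta_1]$. Each changes sign on its interval, which proves existence and uniqueness.

*Case $\gamma=0$.* From (3), $\lambda=1-4c^3\delta/(3\rho^2)=\delta/\Delta$. Also $q=\delta\lambda/2$ and $r\rho/(2c)=\delta$. These give (4).

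Put $\Pi=(1+A_0^2/3)^2$. By (11), $w=2A_0/3-\Delta\Pi$. Maximizing a quadratic in $\Delta$ gives
$$c\delta\le(w+\Delta)\Delta=\frac{2A_0}{3}\Delta-(\Pi-1)\Delta^2\le\frac{A_0^2}{9(\Pi-1)}=\frac1{6+A_0^2}.$$
Now $\sqrt{1+w^2}=(A_0^2+1)/(2A_0)$, and
$$2A_0(6+A_0^2)-7(A_0^2+1)=(A_0-1)(2A_0^2-5A_0+7)\ge0 .$$
Hence $c\delta\sqrt{1+w^2}\le1/7$. Since $c\ge\delta$, we get $r\le2c\delta/(1+c\delta)\le1/4$.

*Case $\gamma=1$.* From (3), $\delta=\Delta-cr^2/3$. Hence
$$q=\frac\Delta2-\frac{cr^2}{3}=\frac{\Delta\lambda}{2}, \tag{12}$$
and $r\rho/(2c)=\Delta/2$. These give (4).

It remains to show $1+c^2\ge4c\Delta$. If $c\ge\Delta$, this follows from $3c\Delta\le3(w+\Delta)\Delta=1$. If $c<\Delta$, then $1\ge3\Delta^2$ gives $1+c^2-4c\Delta\ge(3\Delta-c)(\Delta-c)>0$. ∎

**Proof of Lemma 3:** The ramp is nonincreasing, and therefore so is $x(t)/t^2=\int_0^1(1-z)u(tz)\,dz$. By (5), $\kappa_x(t)\ge qt^n>0$.

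*Case $\gamma=1$.* Put $z=t/T\in[1,4/3]$. From (12), $r\le1/4$ and $c\le\Delta+w$, we obtain
$$q+\frac{3w}{8}\ge\frac{23\Delta+17w}{48}\ge\frac{23}{48}\Big(\Delta+\frac w2\Big)\ge\frac{23}{48\sqrt3}.$$
Moreover, $p_{\kappa_x(t)}(T)\ge T^2(w/2+qz)\ge T^2z(q+3w/8)$. Therefore
$$V\big(T,p_{\kappa_x(t)}(T)\big)\ge T\big(1+(23/48)^2z^2\big)\ge Tz=t,$$
because $(z-1)/z^2\le3/16<(23/48)^2$. The claim follows from $Q(t)\le\rho t$.

*Case $\gamma=0$.* Write $K=\kappa_x$. For fixed $T$ and $t\in[T,S]$, set
$$F(t)=\rho\Big(T+\frac{3(wT^2/2+K(t))^2}{T^3}\Big)-Q(t).$$
By (5), $F(S)\ge0$, so it suffices to show $F'\le0$.

We have $K'(S)=S(\delta-cr/2)=\delta S/\rho$. On $[T,S]$, $K''=u-w$ and $\dot u=-c/(rS)=-\rho/(2\delta S)$. Integrating back from $S$ gives
$$\rho K'(t)=\delta S\,(1-u^2+2wu)\le\delta S\sqrt{1+w^2}\,(1+u^2),$$
where the last step is the Cauchy–Schwarz inequality for $(1,w)$ and $(1-u^2,2u)$. Also,
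$$0<wT^2/2+K(t)\le x(t)\le x(S)=\tfrac12cS^2(1-r^2/3).$$
The function $(1-r^2/3)/(1-r)^3$ increases on $[0,1/4]$. Using $T\ge(1-r)S$ and Lemma 2, we conclude that
$$\frac{F'(t)}{1+u^2}\le3c\delta\sqrt{1+w^2}\,\frac{1-r^2/3}{(1-r)^3}-1\le\frac37\cdot\frac{47}{48}\cdot\frac{64}{27}-1=-\frac1{189}.\qquad∎$$

**Proof of Lemma 4:** Let $\bar u,\bar x,\bar E$ belong to the ramp with horizon $T$. Put $\omega(t)=\max\{1,(T-t)/(rT)\}$, so that $\omega\bar u=c(T-t)/(rT)$. Then
$$\frac{2c}{rT}\big(x(T)-\bar x(T)\big)=2\int_0^T\omega\bar u(u-\bar u)\,dt\le\int_0^T\omega(u^2-\bar u^2)\,dt .$$
After integration by parts, the right side equals
$$E(T)-\bar E(T)+\frac1{rT}\int_0^{(1-r)T}\big(E(t)-c^2t\big)dt\le E(T)-\bar E(T).$$
Write $Q(T)=\rho\lambda'T$. By (5), $E(T)-\bar E(T)=\rho T(\lambda'-\lambda)$, and hence
$$\frac{\kappa}{T^n}\le\frac{x(T)-wT^2/2}{T^2}\le q+\frac{r\rho}{2c}(\lambda'-\lambda).$$
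By (4), the last expression is the tangent at $\lambda$ to the convex function $z\mapsto\Delta z^n/2$, evaluated at $\lambda'$. It is therefore at most $\Delta(\lambda')^n/2$. This gives $Q(T)\ge\rho(2\kappa/\Delta)^{1/n}=\rho\hat J(p_\kappa)$. ∎

**Proof of Lemma 5:** Suppose both (a) and (b) hold.

*Case $y\le m$.* Delay the whole control, at no energy cost, so that $t=4/3$. Let the continuation in (b) last $s\le2/3$. The total energy is then at most $2/3-s$. Since $y<1/9$,
$$x(t+s)-\Big(1+\frac{9s}{8}\Big)x(t)\ge\frac29-\frac s8>0 .$$
The left side is the integral of $u(\xi)$ against a kernel equal to $s(1-\frac98(t-\xi))$ on $[0,t]$ and to $t+s-\xi$ on $[t,t+s]$. The squared $L^2$ norm of this kernel is $(s^2+s^3)/3$. With $s=2z/3$ and $z\in[0,1]$, the Cauchy–Schwarz inequality gives
$$3(8-3z)^2\le128\,z^2(1-z)(3+2z).$$
Since $z^2(1-z)\le4/27$ and $z^3(1-z)\le27/256$, the right side is below $84$. For $z\le0.9$, the left side exceeds $84$. For $z\ge0.9$, the right side is at most $64$ and the left side is at least $75$. Both are contradictions.

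*Case $y>m$.* Write $h=h_{2/3}$. Conditions (a) and (b) give $0<y-m\le h(-v)$ and $1/3-y\le h(v)$.

Let $\bar v=\max_s\sqrt{s(2/3-s)/3}=1/(3\sqrt3)$, so that $h$ vanishes on $(-\infty,-\bar v]$. The first inequality forces $v<\bar v$. Also $v>-\bar v$: this follows from the second inequality if $y<1/3$, and from the hypothesis if $y=1/3$.

The function $h(v)+h(-v)$ is even and convex, and $h(0)=1/12$. Therefore
$$\frac13-m\le h(v)+h(-v)\le h(\bar v)\le\frac23\bar v+\frac1{12}<\frac29,$$
which contradicts $m<1/9$. ∎
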